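# A short proof of global convergence for a nonmonotone spectral conjugate gradient method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the global convergence theorem for the nonmonotone spectral conjugate gradient method of Rong, Su and Gao. If a continuously differentiable function is bounded below and has a Lipschitz gradient on the initial level set, then the method either stops or produces gradients that tend to zero. The nonmonotone line search is handled by looking at the first iterate at which the largest of the next $M$ function values occurs, where $M$ is the memory length. This bounds each squared gradient norm by a constant times the difference of two terms of a convergent sequence. No summation over the iterations and no comparison of gradients at different iterates is needed.

**Mathematics Subject Classification:** 90C30, 65K05

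**Keywords:** unconstrained optimization, spectral conjugate gradient method, nonmonotone line search, global convergence

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. Line search methods for (1) take steps $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and use the Euclidean norm.

Grippo, Lampariello and Lucidi [1] allowed $f_k$ to increase by testing each trial point against the largest of the last $M$ function values. Yu and Pu [2] test it against the larger of $f_k$ and a weighted average of those values, a reference value also used in the trust region method of Ulbrich [3]. Rong, Su and Gao [4] combined the rule of [2] with a spectral scaling [5] and a conjugate gradient parameter of Narushima and Yabe [6]. Their main result [4, Theorem 3.2] is that $\|g_k\|\to0$.

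It is routine to show that each step falls below its reference value by a fixed multiple of $\|g_k\|^2$. The difficulty is that these decreases do not telescope. We know of three ways to overcome it for this rule.

1. The argument of [2, 3], repeated in [4, Lemma 3.3], bounds $f_k$ in terms of the sum of all earlier decreases. It needs a strengthened induction hypothesis, a rearranged double sum and then a series argument.
2. The argument of [1] shows that $f_k$ converges, by an induction that runs backwards through the memory and uses a bounded level set. The analyses in [7] and [8, Corollary 3.2] rest on this convergence, and the latter concludes only that $\liminf\|g_k\|=0$.
3. The argument of Dai [9] is the shortest we know and the closest to ours. It uses the decrease of block maxima to find one small gradient in each block of $M$ iterations. A second stage combines an upper bound on the steps with Lipschitz continuity to obtain $\|g_{k+1}\|\le C\|g_k\|$, and iterates this bound to reach the remaining indices.

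For the related direct search methods, Ding, Tran and Vicente [10] recently constructed a merit function with a separate correction for each stored value.

Our proof uses only the maximum $F_k$ of the last $M$ function values. Under Assumption 3.1 below we show, for every $k$, that

$$\lambda c\,\|g_k\|^2\le F_k-F_{k+M}, \tag{2}$$

where $\lambda>0$ is the lower bound on the weights and $c>0$ is an explicit constant. Since $F_k$ is nonincreasing and bounded below, the theorem follows. Like the first stage of Dai's argument, the proof of (2) examines a single maximizing index. Choosing the *first* such index and using the positive weights makes the second stage unnecessary.

Several ingredients are classical. The monotonicity of $F_k$ is from [1]. The principle that one low term pulls down later averages underlies Copson's theorem on sequences [11] and the analysis of agreement algorithms [12, Chapter 7]. The stationary point used in Lemma 3.2 is in the spirit of the Curry–Altman step length [13, Section 14.2]. Our contribution is the first-maximum argument of Lemma 3.3 and the shorter proof that results. No cited result is used in the proofs.

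Section 2 states the method, and Section 3 proves its convergence.

## 2 The nonmonotone spectral conjugate gradient method

Fix $\mu\in(\frac12,1]$. The search direction of [4] is $d_k=\theta_kd_k^1$, where $d_0^1=-g_0$ and, for $k\ge1$,

$$d_k^1=-\mu g_k+(1-\mu)\beta_kd_{k-1},\qquad
\beta_k=\begin{cases}0,& g_k^Td_{k-1}\le0,\\[4pt] \dfrac{\|g_k\|^2}{g_k^Td_{k-1}+\|g_k\|\,\|d_{k-1}\|},&\text{otherwise.}\end{cases} \tag{3}$$

Everything below also holds for the starting direction $d_0^1=-\mu g_0$.

Fix an integer $M\ge1$ and put $m(k)=\min\{k+1,M\}$. At iteration $k$, choose any weights $\lambda_{kr}\ge\lambda$, $0\le r<m(k)$, with sum $1$. Here $\lambda>0$ is fixed, and $\lambda\le1/M$ so that such weights exist. Define

$$A_k=\sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r},\qquad F_k=\max_{0\le r<m(k)}f_{k-r}.$$

**Algorithm 2.1** ([4])

**Step 0.** Choose $x_0$, $\varepsilon\ge0$, $\delta>0$, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\theta_{\min}\le\theta_0\le\theta_{\max}$. Set $k=0$.

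**Step 1.** If $\|g_k\|\le\varepsilon$, stop.

**Step 2.** Form $d_k=\theta_kd_k^1$.

**Step 3.** Start from $\alpha=-\delta g_k^Td_k/\|d_k\|^2$. As long as the test

$$f(x_k+\alpha d_k)\le\max\{f_k,A_k\}+\gamma\alpha g_k^Td_k \tag{4}$$

fails, replace $\alpha$ by any number in $[\sigma_1\alpha,\sigma_2\alpha]$. Call the accepted value $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. If $s_k^Ty_k\le0$, take $\theta_{k+1}=\theta_{\max}$. Otherwise let $\theta_{k+1}$ be the point of $[\theta_{\min},\theta_{\max}]$ nearest to $s_k^Ts_k/s_k^Ty_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

We denote the decrease required at the accepted step by

$$e_k=-\gamma\alpha_kg_k^Td_k .$$

## 3 Global convergence of the algorithm

**Assumption 3.1** Let $\mathcal L=\{x: f(x)\le f_0\}$.

A: $f$ is bounded below on $\mathcal L$.

B: There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

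Condition A is misprinted as "bounded above" in [4]. The proof there uses a lower bound, and $f(x)=x$ on $\mathbb R$ shows that it cannot be dropped. Condition B is assumed in [4] on a neighborhood of $\mathcal L$, but we need it only on $\mathcal L$. The set $\mathcal L$ need not be bounded or convex.

**Lemma 3.1** If $g_k\ne0$, then

$$\|d_k^1\|\le\|g_k\|,\qquad -g_k^Td_k^1\ge(2\mu-1)\|g_k\|^2. \tag{5}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, the definition of $\beta_k$ gives $\|\beta_kd_{k-1}\|\le\|g_k\|$. Apply the triangle and Cauchy–Schwarz inequalities to (3). ∎

**Lemma 3.2** Suppose that B holds, $x_k\in\mathcal L$ and $g_k\neq0$. Then Step 3 ends after finitely many trials, and

$$e_k\ge c\,\|g_k\|^2,\qquad c=\gamma(2\mu-1)^2\min\Big\{\delta,\frac{\sigma_1(1-\gamma)}{L}\Big\}. \tag{6}$$

*Proof.* Put $u=d_k/\|d_k\|$ and $p=-g_k^Tu$. By (5), $u$ is defined and $p\ge(2\mu-1)\|g_k\|>0$. Measure each trial step by its length $t=\alpha\|d_k\|$, so that the first trial is $t=\delta p$.

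Suppose that $t$ is rejected. The function $\varphi(s)=f(x_k+su)-f_k+\gamma ps$ then satisfies $\varphi(t)>0=\varphi(0)$ and $\varphi'(0)=-(1-\gamma)p<0$. Its minimum on $[0,t]$ is therefore negative and is attained at an interior point $s$. Thus $x_k+su\in\mathcal L$ and $\varphi'(s)=0$, and B gives

$$(1-\gamma)p=\varphi'(s)-\varphi'(0)=\big(g(x_k+su)-g_k\big)^Tu\le Lt .$$

So every rejected length is at least $(1-\gamma)p/L$. Each rejection multiplies $t$ by a factor in $[\sigma_1,\sigma_2]$. Hence the search ends, with $t\ge\min\{\delta,\sigma_1(1-\gamma)/L\}\,p$. Since $e_k=\gamma tp$, this proves (6). ∎

As $\max\{f_k,A_k\}\le F_k$, each accepted step satisfies

$$f_{k+1}\le F_k-e_k,\qquad\text{and hence}\qquad F_{k+1}\le F_k. \tag{7}$$

Because $F_0=f_0$, the iterates never leave $\mathcal L$. Under B, Lemma 3.2 therefore applies at every iteration, and the algorithm is well defined.

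**Lemma 3.3** Suppose that B holds and Algorithm 2.1 does not stop. Then, for every $k\ge0$,

$$F_{k+M}\le F_k-\lambda e_k. \tag{8}$$

*Proof.* Let $f_{j+1}$ be the first of the values $f_{k+1},\dots,f_{k+M}$ that equals their maximum $F_{k+M}$. If $j=k$, then (8) follows from (7), since $\lambda\le1$.

If $j>k$, then $f_{j+1}>f_j$, so (4) forces $f_{j+1}\le A_j$. Every value in the average $A_j$ is at most $F_j\le F_k$. Since $k<j<k+M$, one of these values is $f_{k+1}\le F_k-e_k$, and its weight is at least $\lambda$. Hence $F_{k+M}=f_{j+1}\le A_j\le F_k-\lambda e_k$. ∎

The following theorem contains Theorems 3.1 and 3.2 of [4].

**Theorem 3.1** Under Assumption 3.1, Algorithm 2.1 either stops at a point with $\|g_k\|\le\varepsilon$, or generates an infinite sequence with

$$\lim_{k\to\infty}\|g_k\|=0\qquad\text{and}\qquad\lim_{k\to\infty}g_k^Td_k=0 .$$

In particular, it stops whenever $\varepsilon>0$.

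*Proof.* Suppose that the algorithm does not stop. The sequence $F_k$ is nonincreasing by (7) and bounded below by A, so it converges. By (6) and (8),

$$\lambda c\,\|g_k\|^2\le F_k-F_{k+M}\longrightarrow0 .$$

Finally, $|g_k^Td_k|\le\theta_{\max}\|g_k\|^2$ by (5). ∎

**Remark 3.1** The proof uses no upper bound on the step lengths. Theorem 3.1 therefore remains true if Step 3 starts from any $\alpha\ge-\delta g_k^Td_k/\|d_k\|^2$.

**Remark 3.2** The arguments of [1, 9] cover the more permissive maximum rule, which Lemma 3.3 does not. They retain from the acceptance test only the inequality $f_{k+1}\le F_k-e_k$, and this alone does not force $e_k\to0$. For example, take $M=2$, $f_{2i}=1+2^{-i}$, $f_{2i+1}=0$ and $e_k=F_k-f_{k+1}>0$. Then $e_{2i}>1$ for all $i$. This is why those arguments need a further estimate linking different iterations. For Algorithm 2.1 the positive weights already supply that link.
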